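# When Rational Learners Know That They Have Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players, each knowing his own payoffs, play a Harsanyi-Nash equilibrium of a discounted repeated game with perfect monitoring. Kalai and Lehrer proved that they learn to predict the play, and hence to play an approximate Nash equilibrium of the realized game, and asked whether they come to know this. We answer in terms of common $p$-belief. Suppose there is a common prior on $N$ types, and fix a small prediction error and a finite prediction horizon. The worst-case expected number of periods in which learning is not common $p$-belief is of order $\log N$ if $p<1/2$, of order $N$ if $p=1/2$, and of order $N^2$ if $1/2<p<1$. The last two orders are attained in every equilibrium of suitable games. With a common prior on countably many types, learning almost surely becomes common $p$-belief for some $p>1/2$, but no fixed $p>1/2$ can be guaranteed. Without a common prior, no $p>0$ can be guaranteed.

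## 1. Introduction

Kalai and Lehrer (1990) showed that two rational players whose beliefs contain a grain of truth come to predict the play of a repeated game, and therefore to play approximately a Nash equilibrium. In particular, players who are uncertain about each other's payoffs end up behaving as they might under complete information.

Under complete information, however, the equilibrium is also commonly known. Section 6.3 of their paper asks whether learning delivers this too. Does a player know that he has learned, that his opponent has, that his opponent knows this, and so on? The authors note that common knowledge is not to be expected in general. The question matters whenever the players must act jointly on what they have learned, for instance by signing a contract that is worthwhile only if the play has settled down.

Such decisions are governed by common $p$-belief (Monderer and Samet (1989)), in which knowledge at each level is replaced by probability at least $p$. For two players with perfect monitoring, we determine how much of it learning guarantees and how long it takes.

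(i) Suppose there is a common prior on $N$ types, and fix the error and the finite horizon of the predictions. Learning itself fails in $O(\log N)$ periods on average. Common $p$-belief in it fails in $O(\log N)$ periods if $p<1/2$, in $O(N)$ periods if $p=1/2$, and in $O(N^2)$ periods if $1/2<p<1$. The bounds do not depend on the payoffs, or on how small the prior probabilities are.

(ii) All three orders are exact for small errors. For $p\ge 1/2$ there are games in which *every* equilibrium is this slow. Thus knowing that one has learned can take exponentially longer than learning, although every observation is public.

(iii) With a common prior on countably many types, it almost surely becomes common $p$-belief, for some $p>1/2$, that the players predict the entire future. For each fixed $p>1/2$ there is a game in which this never happens, in every equilibrium and with probability close to one. Without a common prior it can fail for any $p>0$.

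Common learning has been studied with exogenous private signals. Cripps, Ely, Mailath and Samuelson (2008) establish it for finitely many signals drawn independently over time, and give a counterexample with infinitely many. Frick, Iijima and Ishii (2023) show that in the finite case it is as fast as individual learning. Steiner and Stewart (2011) and Cripps et al. (2013) show that private messages or serial dependence can destroy it. In our model no private information arrives after the start, and the signals are equilibrium actions.

The threshold $1/2$ is familiar from the critical path theorem of Kajii and Morris (1997). Combined with known bounds on the number of prediction errors (Fudenberg and Levine (1992), Sorin (1999), Gossner (2011)), that theorem essentially yields the case $p<1/2$. Our contribution concerns $p\ge1/2$, where it gives no bound. The chains of types in our examples come from Rubinstein (1989).

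The case of finitely many pure strategies shows where the difficulty lies. If the surviving types disagree about the coming play, one of them is about to be refuted. This can happen at most $N$ times, and at all other times the coming play is common knowledge, as in Geanakoplos and Polemarchakis (1982).

With mixed strategies a type need never be refuted. He only becomes improbable, and we must ask how improbable he has to be before he stops mattering. For $p>1/2$, a doubt can be passed along a chain of types, its probability growing by the factor $p/(1-p)$ at each link. So a type matters until his probability is exponentially small in $N$. While he disagrees with the public forecast, the logarithm of his probability falls at a constant expected rate. Each of $N$ types can therefore obstruct common belief for about $N$ periods. The upper bound makes this count exact. The lower bound constructs a game in which the types are forced to take turns.

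## 2. The Model and Assumptions

### 2.1 The Repeated Game

Players one and two have finite action sets and observe each other's past actions. The history of the first $t$ periods is $h_t$, $t=0,1,\dots$. Strategies are behavior strategies. By Kuhn's (1953) theorem we identify a mixture of strategies with a single strategy.

### 2.2 The Payoffs

Player $i$ has a finite or countable set of types $\Theta_i$, and $N=|\Theta_1|+|\Theta_2|$. Each type knows his own stage payoff function, with values in $[0,1]$. Different types may have the same payoffs. Player $i$ maximizes the expected discounted average of his payoffs, with discount factor $\lambda_i\in(0,1)$. We put $\lambda=\max(\lambda_1,\lambda_2)$.

### 2.3 Behavior Assumptions

There is a set $\Omega\subseteq\Theta_1\times\Theta_2$ of *states*. Type $\theta$ has a belief $\pi(\cdot\mid\theta)$ that is positive exactly on the states in which $\theta$ occurs. There is a *common prior* if all these beliefs are conditionals of one probability distribution $\pi$ with support $\Omega$.

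An *equilibrium* assigns to each type a strategy that is a best response under his belief. We write $P_\omega$ for the distribution of the path in state $\omega$. Under a common prior, probabilities and expectations without a subscript refer to the joint distribution of state and path.

### 2.4 Remarks

In every state both beliefs contain a grain of truth. The incomplete information game of Kalai and Lehrer is the case of finitely many types and a common prior. Equilibria exist by the usual fixed point argument.

Let $w_t(\theta)$ be the product of the probabilities that type $\theta$ gives to his player's actions in $h_t$. For $\omega=(\theta_1,\theta_2)$ we have $P_\omega(h_t)=w_t(\theta_1)w_t(\theta_2)$. The state is *alive* if this is positive, and a type is alive if he occurs in such a state.

An alive type has a posterior $\pi_t(\cdot\mid\theta)$. His continuation strategy is a best response under it, and remains so conditional on any action he uses with positive probability. Under a common prior, $\pi_t$ denotes the public posterior given $h_t$.

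## 3. Statement of the Main Results

Fix an equilibrium, an error $\varepsilon>0$, a horizon $H\in\{1,2,\dots,\infty\}$ and $p\in(0,1)$. Put $q=p/(1-p)$.

Given $h_t$, let $\mu_t^\omega$ be the distribution of the next $H$ periods in state $\omega$. The forecast of type $\theta$ is $\mu_t^\theta=\sum_\omega\pi_t(\omega\mid\theta)\mu_t^\omega$. We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

**Definition:** The players *have learned* at time $t$ in the alive state $\omega=(\theta_1,\theta_2)$ if $\|\mu_t^{\theta_i}-\mu_t^\omega\|\le\varepsilon$ for $i=1,2$. The set of these states is $L_t$.

On $L_t$, the play of the next $H$ periods is within $2\varepsilon$ of that of a $(3\varepsilon+\lambda^H)$-equilibrium of the realized repeated game (Lemma 1). So $L_t$ expresses both conclusions of Kalai and Lehrer.

**Definition:** Put $L_t^0=L_t$. Let $L_t^{k+1}$ consist of the states of $L_t^k$ in which both types give $L_t^k$ probability at least $p$, and let $L_t^\infty=\bigcap_kL_t^k$.

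**Definition** (Monderer and Samet): Learning is *common $p$-belief* in $\omega$ at time $t$ if $\omega$ belongs to a set $F$ of alive states such that every type occurring in $F$ gives probability at least $p$ to $F$ and at least $p$ to $L_t$. The set of these states is $C_t$.

Call $F$ *evident* if every type occurring in it gives it probability at least $p$. Then $L_t^\infty$ is the largest evident subset of $L_t$, so $L^\infty_t\subseteq C_t$. We prove positive results for $L_t^\infty$ and negative results for $C_t$.

The finite levels of the hierarchy are reached by a standard argument.

**Proposition 1:** With or without a common prior, for every state $\omega$ and finite $k$, $P_\omega$-almost surely $\omega\in L_t^k$ for all large $t$.

Our first theorem bounds the delay at every level, including the infinite one. Let
$$\psi(y)=(1+y)\ln(1+y)-y\ln y,\qquad \psi(0)=0.$$

**Theorem 1:** Suppose there is a common prior and that $N$ and $H$ are finite. Let $0\le k\le\infty$ and $A=\sum_{j=0}^{\min(k,N)}q^j$. In every equilibrium,
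$$E\,\#\{t:\omega\notin L_t^k\}\ \le\ \frac{24H}{\varepsilon^2}\,N\psi(2A/N).$$
If the types are independent, the bound also holds with $A=1/(1-p)$.

Since $N\psi(2A/N)=N\ln(1+2A/N)+2A\ln(1+N/(2A))$, this factor is always at most $2A(1+\ln N)$. The delay is therefore logarithmic in three cases: for fixed $k$, for independent types, and for $p<1/2$, where $A\le1/(1-q)$.

For $p\ge1/2$ we use $\psi(y)\le1+\ln(1+y)$ and $2A/N\le3q^N$ to get
$$N\psi(2A/N)\le 3N+N^2\ln q .$$
No choice of equilibrium improves on this in general.

**Theorem 2:** For every common discount factor $\lambda$ there is $c_\lambda>0$ with the following property. For all $N\ge8$ and $1/2\le p<1$ there is a $2\times3$ game, with a common prior and at most $N$ types, such that in every equilibrium, for every $\varepsilon<1/8$ and every $H$,
$$E\,\#\{t:\omega\notin C_t\}\ \ge\ c_\lambda\,(N+N^2\ln q).$$

The logarithmic order is easy to attain. Let all payoffs be constant, let player two have one type, and let player one have $2^n$ equally likely types, each of whom spells out his binary name. For $\varepsilon<1/2$ and $t<n$, both $L_t$ and $C_t$ are empty.

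**Corollary 1:** Fix $\varepsilon<1/8$, a finite $H$, a common discount factor and $p\in(0,1)$. Over all equilibria of games with a common prior and at most $N$ types, the supremum of $E\,\#\{t:\omega\notin C_t\}$ is of order
$$\log N\ \text{ if } p<\tfrac12,\qquad N\ \text{ if } p=\tfrac12,\qquad N^2\ \text{ if } p>\tfrac12 .$$

With countably many types, the same threshold decides whether common belief is guaranteed at all. Here we use predictions of the entire future, as Kalai and Lehrer do.

**Theorem 3:** Suppose there is a common prior, and let $H=\infty$. For almost every state $\omega$ and path there is $p>1/2$ such that, for every $\varepsilon>0$, $\omega\in L_t^\infty$ for all large $t$. If $N$ is finite, every $p<1$ has this property.

In other words, it becomes commonly believed to be more likely than not that the players have learned. The margin above $1/2$ depends on the game, the state and the path, and this cannot be avoided.

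**Theorem 4:** Let $H=\infty$ and fix a common discount factor. The following examples have two actions and three possible payoff matrices for each player, and countably many types.

(a) For every $p\in(1/2,1)$ and $\delta>0$ there are a common prior and $\varepsilon>0$ such that in every equilibrium, with probability at least $1-\delta$, $\omega\notin C_t$ for all $t$.

(b) For every $p\in(0,1)$ there are beliefs, not required to have a common prior, a state $\omega$ and $\varepsilon>0$ such that in every equilibrium, $P_\omega$-almost surely, $\omega\notin C_t$ for all $t$.

## 4. Proof of Theorem 1

For distributions on a finite set, let $D(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. Then $\sqrt D$ is a metric and $\|\mu-\nu\|^2\le D(\mu,\nu)$.

Part (a) of the first lemma is a quantitative form of the step by which Kalai and Lehrer pass from prediction to equilibrium. Part (b) says that players who agree with each other are both right. It is the Pythagorean lemma of Bar-Yossef et al. (2004).

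**Lemma 1:** Let $\omega=(\theta_1,\theta_2)$ be alive at $h_t$. Let $\tilde g$ be $\theta_1$'s belief about the continuation strategy of player two, and let $\tilde f$ be $\theta_2$'s belief about that of player one.

(a) If $\omega\in L_t$, then $(\tilde f,\tilde g)$ is a $(3\varepsilon+\lambda^H)$-equilibrium of the repeated game with the payoffs of $\omega$. Its play over $H$ periods is within $2\varepsilon$ of $\mu_t^\omega$.

(b) If $H$ is finite, then $D(\mu_t^\omega,\mu_t^{\theta_i})\le2D(\mu_t^{\theta_1},\mu_t^{\theta_2})$ for $i=1,2$.

**Proof:** We may take $H$ finite, since (a) passes to the limit. Write $\mu,\mu_1,\mu_2$ for $\mu_t^\omega,\mu_t^{\theta_1},\mu_t^{\theta_2}$, and $\nu$ for the play of $(\tilde f,\tilde g)$. The probability of a history has one factor for each player. Thus, as functions of the history,
$$\mu=ab,\qquad\mu_1=a\tilde b,\qquad\mu_2=\tilde ab,\qquad\nu=\tilde a\tilde b .$$

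(a) Where $\mu>0$, put $m_i=\min(1,\mu_i/\mu)$. Then $\min(\mu,\nu)\ge\mu m_1m_2\ge\mu(m_1+m_2-1)$. Since $\sum\mu m_i\ge1-\varepsilon$, summing gives $\|\mu-\nu\|\le2\varepsilon$, and hence $\|\mu_i-\nu\|\le3\varepsilon$. Player one's true continuation strategy is optimal against $\tilde g$ and induces $\mu_1$. So $\tilde f$ loses at most $3\varepsilon+\lambda^H$ against $\tilde g$. The same holds for player two.

(b) We have
$$\sum\sqrt{\mu_1\mu_2}\le\sum\tfrac12(a+\tilde a)\sqrt{b\tilde b}=\tfrac12\sum\sqrt{\mu\mu_1}+\tfrac12\sum\sqrt{\mu_2\nu}\le\tfrac12\sum\sqrt{\mu\mu_1}+\tfrac12 .$$
Now use $D(\mu,\mu_1)=2-2\sum\sqrt{\mu\mu_1}$. The case $i=2$ is symmetric. //

The next lemma is a finite-step version of the critical path theorem of Kajii and Morris. It limits how far a doubt can spread.

**Lemma 2:** With $A=\sum_{j=0}^{\min(k,N)}q^j$, we have $1-\pi_t(L_t^k)\le2A(1-\pi_t(L_t))$.

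**Proof:** Drop the subscript $t$ and put $\beta=1-\pi(L)$. Let $Z_j$ be the set of types that occur in $L^{j-1}$ and give it probability less than $p$. Then $L^j$ is obtained from $L^{j-1}$ by removing the states of these types. The sets $Z_j$ are disjoint, so $L^N=L^\infty$ and we may assume $k\le N$.

Let $o_j(\theta)$ be the total probability of the states outside $L^j$ in which $\theta$ occurs. Define
$$\Phi_j=\sum_{\theta\notin Z_1\cup\dots\cup Z_j}o_j(\theta),\qquad x_j=\sum_{\theta\in Z_j}o_{j-1}(\theta),\qquad y_j=\pi(L^{j-1}\setminus L^j).$$
Then $\Phi_0=2\beta$ and
$$x_j\le\Phi_{j-1},\qquad y_j\le qx_j,\qquad\Phi_j\le\Phi_{j-1}-x_j+y_j.\tag{1}$$
The second inequality comes from the definition of $Z_j$. The third holds because each removed state has at most one type outside $Z_j$.

Put $S_k=q+\dots+q^k$, with $S_0=0$. Any nonnegative sequences satisfying (1) have $y_1+\dots+y_k\le S_k\Phi_0$. Indeed, by induction the sum is at most
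$$y_1+S_{k-1}\Phi_1\le S_{k-1}(\Phi_0-x_1)+(1+S_{k-1})qx_1\le S_k\Phi_0 .$$
Thus $1-\pi(L^k)\le\beta+2\beta S_k\le2A\beta$. //

The function $\psi$ is nonnegative and concave. It behaves like an entropy for small arguments and like a logarithm for large ones, which gives the following inequality.

**Lemma 3:** Let $X\ge0$ take finitely many values and have mean one. For $y>0$,
$$\psi(y)-E\psi(yX)\ \ge\ \frac{y}{1+y}\,E(\sqrt X-1)^2 .$$

**Proof:** We have $\psi''(u)=-1/(u(1+u))$ and $1+ys\le(1+y)\max(1,s)$. Taylor's formula gives
$$\psi(y)+y\psi'(y)(X-1)-\psi(yX)=\int_1^X\frac{(X-s)\,y}{s(1+ys)}\,ds\ \ge\ \frac y{1+y}\int_1^X\frac{X-s}{s\max(1,s)}\,ds .$$
The last integral equals $X-1-\ln X$ if $X\ge1$, and $1-X+X\ln X$ if $X\le1$. Both are at least $(\sqrt X-1)^2$, by $1-1/u\le\ln u\le u-1$ at $u=\sqrt X$ and by continuity at $X=0$. Take expectations. //

We now complete the proof of Theorem 1. Let $\mu_t=\sum_\omega\pi_t(\omega)\mu_t^\omega$ be the public forecast. Say that an alive type $\theta$ *dissents* if $D(\mu_t^\theta,\mu_t)>\varepsilon^2/8$.

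If an alive state $(\theta_1,\theta_2)$ is not in $L_t$, Lemma 1(b) gives
$$\varepsilon^2<2D(\mu_t^{\theta_1},\mu_t^{\theta_2})\le4D(\mu_t^{\theta_1},\mu_t)+4D(\mu_t^{\theta_2},\mu_t),$$
so one of its types dissents. Let $\beta_t$ be the sum of $\pi_t(\theta)$ over the dissenting types of both players. By Lemma 2,
$$1-\pi_t(L_t^k)\le\min(1,2A\beta_t).\tag{2}$$

If the types are independent, then $\pi_t$ is a product measure. When $\beta_t\le1-p$, the alive states with no dissenting type then form an evident subset of $L_t$, of probability at least $1-\beta_t$. Hence (2) also holds with $A=1/(1-p)$.

Put $y_\theta=A\pi_t(\theta)$. Since $\min(1,2y)\le3y/(1+y)$, (2) implies
$$1-\pi_t(L_t^k)\le\sum_{\theta\text{ dissents}}\frac{3y_\theta}{1+y_\theta}\le\frac{24}{\varepsilon^2}\sum_{\theta\text{ alive}}\frac{y_\theta}{1+y_\theta}D(\mu_t^\theta,\mu_t).\tag{3}$$

Define
$$\Psi_t=\sum_\theta\psi(A\pi_t(\theta)),$$
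summing over the types of both players. Given $h_t$, the next $H$ periods $z$ have distribution $\mu_t$, and $\pi_{t+H}(\theta)=\pi_t(\theta)X$ with $X=\mu_t^\theta(z)/\mu_t(z)$. Here $EX=1$ and $E(\sqrt X-1)^2=D(\mu_t^\theta,\mu_t)$. Lemma 3 and (3) therefore yield
$$P(\omega\notin L_t^k)\le\frac{24}{\varepsilon^2}\,(E\Psi_t-E\Psi_{t+H}).$$
Since $\Psi_t\ge0$, the differences sum over $t$ to at most $\sum_{t<H}E\Psi_t$. Finally $\sum_\theta\pi_t(\theta)=2$, so concavity gives $\Psi_t\le N\psi(2A/N)$. //

## 5. Proof of Theorem 2

The following two devices serve for both Theorem 2 and Theorem 4. Positive affine changes of a type's payoffs do not affect the equilibria, so we allow payoffs outside $[0,1]$. We write states as unordered pairs.

A *chain* is a sequence of types $s_0,s_1,\dots$, belonging alternately to the two players, such that each $\omega_j=\{s_j,s_{j+1}\}$ is a state. A chain type gets 1 when he plays $c$ and 0 otherwise. In every equilibrium he plays $c$ whenever he is alive. In the states $\omega_j$ the path is therefore $(c,c),(c,c),\dots$. *From now on in this section, everything dated $t$ refers to this path.*

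If $F$ is as in the definition of $C_t$, then
$$s_j\text{ occurs in }F\ \text{ and }\ \pi_t(\omega_j\mid s_j)>1-p\quad\Longrightarrow\quad\omega_j\in F\cap L_t .\tag{4}$$
In that case $s_{j+1}$ occurs in $F$ too.

For $0<\kappa\le1/2$, a *$\kappa$-pair* consists of types $a$ and $b$ of different players with the following properties.

1. Their payoffs sum to one, and $a$ can guarantee $1/2$ in the stage game.
2. Type $b$ is sure that he faces $a$.
3. Type $b$ has actions $c$ and $d$ with nonnegative payoffs. The first pays at least $1/(2\kappa)$ against $c$. The second pays at least $1/(2-2\kappa)$ against every other action.

Let $\varphi_t$ be the probability that $a$ plays $c$ at time $t$. Let $1/2+\xi_t$ be $b$'s best-response payoff against $a$'s continuation strategy at time $t$.

**Lemma 4:** In a $\kappa$-pair,
$$|\varphi_t-\kappa|\le\frac{2\xi_t}{1-\lambda}\qquad\text{and}\qquad\lambda\kappa\varphi_t\,\xi_{t+1}\le\xi_t.\tag{5}$$
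If $\kappa=1/2$ and $\xi_T\le(1-\lambda)(\lambda/8)^R/8$, then $1/4\le\varphi_t\le3/4$ for $T\le t<T+R$.

**Proof:** The mixture $\kappa c+(1-\kappa)d$ guarantees $b$ at least $1/2$ in any period. At time $t$, the better of $c$ and $d$ pays at least $1/2+|\varphi_t-\kappa|/2$. Using it once and the mixture afterwards gives the first inequality. Using the mixture once and a best response afterwards gives the second.

For the last claim, induction on $j$ using (5) gives $\xi_{T+j}\le(8/\lambda)^j\xi_T\le(1-\lambda)/8$ and $|\varphi_{T+j}-1/2|\le1/4$ for $j<R$. //

*The game.* Let $m=\lfloor(N-3)/5\rfloor$. Player one has actions $c,d$ and player two has actions $c,d,e$. There are $5m+3$ types:

- a chain $s_0,\dots,s_{3m}$, with $s_m$ a type of player two;
- $\frac12$-pairs $(a_i,b_i)$ for $i=1,\dots,m$, with $a_i$ a type of player one;
- a $\kappa$-pair $(a_0,b_0)$, with $a_0$ a type of player two. This pair will act as a clock.

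Put $K=2/(1-\lambda)$. With rows $c,d$ and columns $c,d,e$, the payoffs of $a_i$ (for $i\ge1$) and of $b_0$ are, respectively,
$$\begin{pmatrix}0&1&K_i\\1&0&K\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\frac1{2\kappa}&\frac K\kappa&0\\[2pt]0&\frac K\kappa&\frac1{2-2\kappa}\end{pmatrix}.$$
Their partners get one minus these payoffs. The prior is proportional to the following weights, where $0\le j<3m$ and $1\le i\le m$.

| state | $\omega_j$ | $\{s_{m+2i},a_i\}$ | $\{a_i,b_i\}$ | $\{a_i,a_0\}$ | $\{a_0,b_0\}$ |
|---|---|---|---|---|---|
| weight | $r^j$ | $V$ | $U$ | $\eta$ | $1$ |

The parameters are
$$r=2^{1/(3m)}q^{-1/2},\qquad R=1+\Big\lfloor\frac{m\ln q}{4\ln(32/\lambda)}\Big\rfloor,\qquad V=4^{R+1}q^{-m/2},\qquad U=\frac{8V(8/\lambda)^R}{1-\lambda}.$$
Since $r>1/q$, the number $\sigma=r/(1+r)-(1-p)$ is positive. Choose an integer $\ell$ with $\lambda^\ell\le1/16$, and then an integer $\Delta\ge R$ with
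$$V(4/5)^{\lfloor\Delta/\ell\rfloor}<\sigma\min_{j<3m}r^j.\tag{6}$$
Put $T_i=i\Delta$ and $K_i=\kappa^{1/2-T_i}/\eta$. Finally choose $\kappa$ small, and after it $\eta\le1/m$ small, as required below. These requirements will not depend on the equilibrium. For small $\kappa$ we have $K_i\ge K$.

Fix any equilibrium. An alive $b_i$, $i\ge1$, never plays $e$, and an alive $a_0$ never plays $d$. Either action would give him a negative continuation payoff, while he can guarantee $1/2$.

*Step 1: The clock runs at a known speed.* Type $a_0$ can guarantee $1/2$ and never gets more than 1. For the clock pair we thus have $(1/2-\xi_0)+m\eta\ge(1+m\eta)/2$, so $\xi_0\le m\eta$. By (5) and induction, if $\eta$ is small then
$$\xi_t\le1/2\quad\text{and}\quad\kappa^t/2\le w_t(a_0)\le2\kappa^t\qquad\text{for all }t\le T_m .$$
As $w_t(a_0)$ is nonincreasing,
$$\eta w_t(a_0)K_i\ge\tfrac12\kappa^{-1/2}\ \text{ for }t<T_i,\qquad\eta w_t(a_0)K_i\le2\kappa^{1/2}\ \text{ for }t\ge T_i.\tag{7}$$
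Action $c$ pays $b_0$ at least $1/(2\kappa)$ unless $a_0$ plays $e$. Since $\xi_t\le1/2$, from any time $t\le T_m$ the discounted frequency with which $a_0$ plays $e$ against constant $c$ is at least $1-2\kappa$.

*Step 2: Types $a_i$ and $b_i$ surely play $c$ before time $T_i$.* Let $t<T_i$ and suppose this holds before $t$. Type $a_i$ weighs his three possible opponents by $V$, $U$ and $\eta w_t(a_0)$. With these weights, playing $c$ forever earns at least $\eta w_t(a_0)K_i(1-2\kappa)$. If he uses $d$ in equilibrium, it earns at most
$$U+V+\eta w_t(a_0)(K+\lambda K_i),$$
because only $a_0$ plays $e$ along equilibrium paths. By (7) the first amount is larger when $\kappa$ is small. So $a_i$ plays $c$.

If $b_i$ used $d$, he would get 0 now and reveal himself to $a_i$, who would then secure at least $1/2$. This leaves $b_i$ at most $\lambda/2<1/2$. So $b_i$ also plays $c$.

*Step 3: Type $a_i$ then randomizes for $R$ periods.* At time $T_i$ he can guarantee $1/2$. With $\xi$ now referring to his pair, (7) gives
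$$U(\tfrac12-\xi_{T_i})+V+2\kappa^{1/2}\ge\tfrac12(U+V).$$
For small $\kappa$ it follows that $\xi_{T_i}\le V/U$. By Lemma 4, for $T_i\le t<T_i+R$ he plays $d$ with probability at least $1/4$, and $w_t(a_i)\ge4^{-R}$.

The chain states of $s_{m+2i}$ have total weight at most $4q^{-m/2}=4^{-R}V$. In these periods $s_{m+2i}$ therefore gives $a_i$ probability at least $1/2$, and expects $d$ with probability at least $1/8$. Thus
$$\omega_{m+2i-1}\notin L_t\qquad\text{for }T_i\le t<T_i+R.\tag{8}$$

*Step 4: Type $a_i$ then fades away.* Suppose he is alive at a time $t\ge T_i$. Let $y$ be the discounted frequency with which he plays $c$, from then on, against constant $c$. He gets $1-y$ against the chain type. He gets at most $1-y$ against an alive $b_i$, who could also play constant $c$. By (7), the clock contributes at most $2\kappa^{1/2}/V\le1/4$ to his expected payoff.

Since he can guarantee $1/2$, we get $y\le3/4$. But $y\ge(1-\lambda^\ell)\,w_{t+\ell}(a_i)/w_t(a_i)$. Hence
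$$w_{t+\ell}(a_i)\le\tfrac45\,w_t(a_i)\qquad\text{for }t\ge T_i.\tag{9}$$

*Step 5: Counting.* Let $T_i\le t<T_i+R$. By (6) and (9), every $s_j$ with $j<m+2i$ gives probability less than $\sigma$ to types outside the chain. Hence
$$\pi_t(\omega_j\mid s_j)>\frac r{1+r}-\sigma=1-p .$$
If one of $\omega_0,\dots,\omega_{m-1}$ were in $C_t$, repeated use of (4) would put $\omega_{m+2i-1}$ in $L_t$, contrary to (8). So in each of these $m$ states, common $p$-belief fails in at least $mR$ periods.

Their total weight $W=\sum_{j<m}r^j$ is at least 1 and at least $\frac m2q^{-m/4}$. The other chain states weigh at most $4W$, and the states containing $a_0$ weigh at most $2W$. Since $(32/\lambda)^R\le(32/\lambda)q^{m/4}$, the remaining states weigh
$$m(U+V)\le2mU\le\frac{2048\,m\,q^{-m/4}}{\lambda(1-\lambda)}\le\frac{4096\,W}{\lambda(1-\lambda)} .$$
Thus the probability of $\{\omega_0,\dots,\omega_{m-1}\}$ is bounded below by a positive function of $\lambda$. The theorem follows from $m\ge N/12$ and the definition of $R$. //

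## 6. Proofs of Proposition 1 and Theorem 3

We use two results of Blackwell and Dubins (1962).

1. If $P$ is absolutely continuous with respect to $Q$ on the space of paths, the distance $\|\cdot\|$ between their conditional distributions of the future given $h_t$ tends to zero $P$-almost surely.
2. If uniformly bounded random variables $X_t$ tend to 1 almost surely, so do $E(X_t\mid h_t)$.

**Proof of Proposition 1:** Let $Q_\theta$ be the distribution of state and path under the belief of type $\theta$. It gives positive probability to every state $\omega$ in which $\theta$ occurs, so the first result settles $k=0$.

Suppose the claim holds for $k$ in every state. Then $Q_\theta$-almost surely the true state is eventually in $L_t^k$. By the second result, $\pi_t(L_t^k\mid\theta)\to1$ almost surely under $Q_\theta$, and hence under $P_\omega$ for every such $\omega$. This proves the claim for $k+1$. //

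The boundary argument in the next lemma follows Morris (2000).

**Lemma 5:** Let $\rho$ be a probability distribution on $\Omega$ with $\rho(\omega)>0$. There is a finite set $F$ of states of positive probability, containing $\omega$, such that $\rho(F\mid\theta)>1/2$ for every $\theta$ occurring in $F$.

**Proof:** For a finite set $S$ of types, let $\partial S$ be the probability that exactly one of the two realized types is in $S$. Start from a finite $S$ that contains both types of $\omega$ and is so large that $2\,\partial S<\rho(\omega)$.

As long as possible, remove from $S$ a type at least half of whose probability lies on states whose other type is outside $S$. A removal does not increase $\partial S$. A removed type has probability at most $2\,\partial S<\rho(\omega)$, so the types of $\omega$ are never removed. When the process stops, let $F$ consist of the states of positive probability with both types in $S$. //

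**Proof of Theorem 3:** Let $\rho$ be the conditional distribution of the state given the whole path. Almost surely $\rho(\omega)>0$ at the true state, and $\pi_t$ converges to $\rho$ on every state and every type.

For a state $\omega'$, let $G(\omega')$ be the set of paths along which $\omega'$ stays alive and both forecast errors in $\omega'$ tend to zero. We have $P_{\omega'}(G(\omega'))=1$, so
$$E\big[\rho(\omega')\,\mathbf 1\{\text{path}\notin G(\omega')\}\big]=0 .$$
Almost surely, then, the path lies in $G(\omega')$ for *every* $\omega'$ with $\rho(\omega')>0$.

Take $F$ from Lemma 5. Choose $p>1/2$ strictly below each of the finitely many numbers $\rho(F\mid\theta)$ with $\theta$ occurring in $F$. For every $\varepsilon>0$ and all large $t$, the set $F$ is evident and contained in $L_t$. Thus $\omega\in L_t^\infty$. If $N$ is finite, take $F$ to be the support of $\rho$, and any $p<1$ will do. //

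## 7. Proof of Theorem 4

Both players have actions $c$ and $d$. Take an infinite chain $s_0,s_1,\dots$. For each $j\ge1$ add a $\frac12$-pair $(a_j,b_j)$, with $a_j$ an opponent of $s_j$. The pair plays matching pennies: $b_j$ gets 1 if the actions agree, $a_j$ gets 1 if they differ, and the loser gets 0.

Choose $r>1/q$, $\gamma>0$, and $\varepsilon>0$ with $2\varepsilon<r/(1+r)-(1-p)$. Give the states the following weights.

| state | $\omega_j$ | $\{s_j,a_j\}$ | $\{a_j,b_j\}$ |
|---|---|---|---|
| weight | $r^j$ | $\gamma jr^j$ | $\gamma j^2r^j$ |

Each type's belief is proportional to the weights of his states. Fix an equilibrium and follow the path $(c,c),(c,c),\dots$. Let $x_j(t)$ be the probability that $s_j$ gives to $a_j$, with $x_0(t)=0$. Notice that $x_j(t)\le\gamma j$ for all $t$. We need two facts.

First,
$$\omega_{j-1}\in L_t\quad\Longrightarrow\quad x_j(t)\le2\varepsilon.\tag{10}$$
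Indeed, the argument of Step 4, now without a clock, gives $y\le1/2$ for an alive $a_j$. Against constant $c$ he therefore plays $d$ at some time with probability at least $1/2$. So $s_j$ expects a departure from the path with probability at least $x_j(t)/2$, whereas in $\omega_{j-1}$ there is none.

Second,
$$x_j(t)\to1\quad\text{as }j\to\infty,\text{ for every fixed }t.\tag{11}$$
Since $a_j$ can guarantee $1/2$, his pair satisfies $j(1/2-\xi_0)+1\ge(j+1)/2$, so $\xi_0\le1/j$. By Lemma 4, $w_t(a_j)\ge4^{-t}$ for large $j$. The odds that $s_j$ gives to $a_j$ are then at least $4^{-t}\gamma jr/(1+r)$, which proves (11).

Now let $\gamma j\le2\varepsilon$, and suppose that $\omega_j\in C_t$, with $F$ as in the definition. We claim that for every $i\ge j$, $s_i$ occurs in $F$ and $x_i(t)\le2\varepsilon$. This holds for $i=j$. If it holds for $i$, then
$$\pi_t(\omega_i\mid s_i)\ge\frac r{1+r}-2\varepsilon>1-p,$$
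so (4) and (10) give it for $i+1$. The claim contradicts (11). Hence $\omega_j\notin C_t$ for all $t$ whenever $\gamma j\le2\varepsilon$.

Taking $j=0$ proves (b). If $p>1/2$ we may choose $r<1$. The weights are then summable and define a common prior. As $\gamma\to0$, the prior probability of the states $\omega_j$ with $\gamma j\le2\varepsilon$ tends to one. This proves (a). //

## 8. Remarks

### 8.1 When Can the Players Act on What They Have Learned?

Suppose that at time $t$ the players are unexpectedly offered a side contract with no effect on the repeated game. A player who signs gains $1-p$ if the other signs and the state is in $L_t$, and otherwise loses $p$.

In any equilibrium of this side game, the states of $L_t$ in which both may sign form an evident set. There is also an equilibrium in which exactly the types occurring in $L_t^\infty$ sign. So $L_t^\infty$ is the largest event on which the contract can succeed. Under the assumptions of Theorem 1, a contract whose gain exceeds its loss is available in all but $O(\log N)$ periods on average. One whose loss slightly exceeds its gain may be unavailable for on the order of $N^2$ periods.

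### 8.2 Can Belief Be Replaced by Certainty?

It cannot, even at the first level. Let all payoffs be constant and let player two have one type. Let player one have two types, who play $c$ independently over time with probabilities $1/3$ and $2/3$. Both states stay alive forever, and for $\varepsilon<1/6$ at most one of them is in $L_t$. Player two is never certain that his own prediction is accurate.

### 8.3 The Scope of the Bounds

Theorem 1 counts periods and uses a finite horizon. Both features are necessary, since an indifferent type can postpone revealing himself as long as he likes.

Theorems 2 and 4 concern learning in the full sense, which includes prediction. They make no claim about common belief in the weaker statement that the play is near some equilibrium. The games of Theorem 2 use payoffs and prior probabilities of very different magnitudes. We have not shown that Theorem 1 is sharp at the intermediate levels $k$, and we have not treated more than two players.
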